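# A short proof of the Chouaf–Pergamenchtchikov theorem on optimal investment with bounded VaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chouaf and Pergamenchtchikov maximised expected power utility over all strategies, random or not, in a Black–Scholes market with deterministic coefficients, subject to a bound on a majorant of the Value-at-Risk throughout $[0,T]$. Their theorem assumes $|z_\alpha|\ge 2\|\theta\|_T$, where $z_\alpha$ is the normal quantile and $\theta$ the market price of risk. We prove it under the same assumption, replacing the variational argument by one application of the Cauchy–Schwarz inequality.

**Key words:** Portfolio optimisation, Value-at-Risk, power utility, Cauchy–Schwarz inequality

## 1 Introduction

An investor who maximises $\mathbf E X_T^\gamma$, $0<\gamma<1$, in a Black–Scholes market holds the portfolio found by Merton [8]. This note concerns how that portfolio changes when a Value-at-Risk (VaR) limit must be respected at every moment up to the horizon $T$.

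Limits at maturity alone were studied by Basak and Shapiro [1] for expected utility and by Emmer, Klüppelberg and Korn [4] for expected wealth. Pirvu and Žitković [10] showed that, under limits on a rolling horizon, the growth-optimal investor scales Merton's portfolio down. Klüppelberg and Pergamenchtchikov [6, 7] imposed a uniform limit on $[0,T]$ for nonrandom strategies, and Nguyen [9] added jumps. Chouaf and Pergamenchtchikov [2] admitted random strategies and placed the limit on a majorant $\mathrm{VaR}^*$ of the VaR. Their main result, [2, Theorem 3], states that for deterministic coefficients and $|z_\alpha|\ge2\|\theta\|_T$ an explicit multiple of Merton's portfolio is optimal.

Their proof, the only one we know of, is variational. It introduces a two-parameter family of equality-constrained problems in $L_2[0,T]$, differentiates a Lagrangian and solves the first-order equation. It then checks maximality by means of a separate lemma, determines the multiplier, and optimises over both parameters.

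We show that all these steps can be omitted. The same inequality $(y,\theta)_T\le\|y\|_T\|\theta\|_T$ bounds the risk of a control $y$ from below and its reward from above, path by path, with equality when $y$ is a nonnegative multiple of $\theta$. What remains is to maximise a parabola on an interval.

The ingredients have precedents. The factorisation (2.3) is taken from [2], as is the plan of using the constraint at time $T$ first and checking earlier times afterwards. The Cauchy–Schwarz bound is used for linear utility, $\gamma=1$, in [2, Section 4.2] and [9, Theorem 4.1]. For nonrandom portfolios, reduction to one variable by fixing the norm goes back to [4]; see also [3]. The use of $\|\theta\|_t$ in place of time appears in [6] and [9]. Our contribution is the observation that these elementary steps suffice for $0<\gamma<1$ and random strategies.

Section 2 describes the market. Section 3 states the theorems of [2] for $\gamma<1$ and $\gamma=1$, followed by a by-product of the proof: the exact parameter range in which their strategy is optimal. Section 4 contains the proofs, which use no result of the papers cited above.

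## 2 The model

Let $W$ be a standard $d$-dimensional Brownian motion with its augmented filtration. A bond and $d$ stocks have prices

$$
dS_0(t)=r_tS_0(t)\,dt,\qquad dS_i(t)=S_i(t)\Big(\mu_i(t)\,dt+\sum_{j=1}^d\sigma_{ij}(t)\,dW_j(t)\Big).
$$

The coefficients are deterministic and càdlàg, and $\sigma_t$ is invertible for almost every $t$. With a prime denoting transposition, write

$$
R_t=\int_0^t r_u\,du,\qquad (y,h)_t=\int_0^t y_u'h_u\,du,\qquad \|y\|_t=(y,y)_t^{1/2}.
$$

The market price of risk $\theta_t=\sigma_t^{-1}\big(\mu_t-r_t(1,\dots,1)'\big)$ is assumed to satisfy $\|\theta\|_T<\infty$.

If $\pi_t$ is the vector of fractions of wealth held in the stocks, the *control* is $y_t=\sigma_t'\pi_t$. Let $\mathcal Y$ be the class of measurable adapted $\mathbb R^d$-valued processes $y$ with $\|y\|_T<\infty$ a.s. The self-financing wealth solves

$$
dX^y_t=X^y_t(r_t+y_t'\theta_t)\,dt+X^y_t\,y_t'\,dW_t,\qquad X^y_0=x>0. \tag{2.1}
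$$

By Itô's formula,

$$
X^y_t=x\,e^{R_t+(y,\theta)_t}\,\mathcal E_t(y),\qquad
\mathcal E_t(y)=\exp\Big(\int_0^ty_u'\,dW_u-\tfrac12\|y\|_t^2\Big). \tag{2.2}
$$

For $0<\gamma\le1$ the *cost function*, to be maximised, is $J(x,y)=\mathbf E(X^y_T)^\gamma$. Raising (2.2) to the power $\gamma$ gives

$$
J(x,y)=x^\gamma e^{\gamma R_T}\,\mathbf E\big[e^{\gamma F_T(y)}\mathcal E_T(\gamma y)\big],\qquad
F_T(y)=(y,\theta)_T-\frac{1-\gamma}2\|y\|_T^2. \tag{2.3}
$$

We also have

$$
\mathbf E\,\mathcal E_T(\gamma y)\le1,\quad\text{with equality if $y$ is nonrandom.} \tag{2.4}
$$

The inequality is Fatou's lemma for a positive local martingale. The equality holds because $\int_0^Ty_u'\,dW_u\sim\mathcal N(0,\|y\|_T^2)$ for nonrandom $y$.

## 3 Optimisation problems

### 3.1 The unconstrained problem

For $0<\gamma<1$ and no risk limit, $J$ is maximised by Merton's control $\theta/(1-\gamma)$, whose norm is $\|\theta\|_T/(1-\gamma)$; see [5, 8]. We recall this for comparison only.

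### 3.2 The constrained problem

Fix $0<\alpha<1/2$ and $0<\zeta<1$, and let $z_\alpha<0$ be the $\alpha$-quantile of $\mathcal N(0,1)$.

**Definition 1** ([2])**.** For $y\in\mathcal Y$, let $\tau_t$ be the lower $\alpha$-quantile of $\|y\|_t^{-1}\int_0^ty_u'\,dW_u$, this ratio being read as $0$ where $\|y\|_t=0$. Put $\tau_t^*=\min(z_\alpha,\tau_t)$ and

$$
\mathrm{VaR}^*_t(x,y,\alpha)=xe^{R_t}\big(1-e^{-K_t(y)}\big),\qquad
K_t(y)=\tfrac12\|y\|_t^2-\tau_t^*\|y\|_t-(y,\theta)_t.
$$

With $\tau_t$ in place of $\tau^*_t$ this is the VaR of [2], which is at most $\mathrm{VaR}^*$. Since $\tau_t^*\le z_\alpha$,

$$
K_t(y)\ge\tfrac12\|y\|_t^2+|z_\alpha|\,\|y\|_t-(y,\theta)_t,\quad\text{with equality if $y$ is nonrandom.} \tag{3.1}
$$

Indeed, for nonrandom $y$ either $\|y\|_t=0$ or the ratio in Definition 1 is standard normal.

The problem posed in [2] is

$$
\max_{y\in\mathcal Y}J(x,y)\quad\text{subject to}\quad
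\sup_{0\le t\le T}\frac{\mathrm{VaR}^*_t(x,y,\alpha)}{\zeta xe^{R_t}}\le1\quad\text{a.s.} \tag{3.2}
$$

Call $y$ *feasible* if it meets this constraint, that is, if

$$
\sup_{0\le t\le T}K_t(y)\le a_{\max}:=-\ln(1-\zeta)\quad\text{a.s.}
$$

Set $\tilde z_\alpha=|z_\alpha|-\|\theta\|_T$ and

$$
g(a)=\sqrt{2a+\tilde z_\alpha^2}-\tilde z_\alpha,\qquad
G(\rho)=\rho\|\theta\|_T-\frac{1-\gamma}2\rho^2.
$$

**Theorem 1** ([2, Theorem 3])**.** *Let $0<\gamma<1$ and $|z_\alpha|\ge2\|\theta\|_T$. Put*

$$
a_0=\frac{\|\theta\|_T^2}{2(1-\gamma)^2}+\tilde z_\alpha\frac{\|\theta\|_T}{1-\gamma},\qquad g^*=g\big(\min(a_0,a_{\max})\big).
$$

*Then problem (3.2) is solved by*

$$
y^*_t=\frac{g^*}{\|\theta\|_T}\,\theta_t\quad\text{if }\|\theta\|_T>0,\qquad y_t^*=0\quad\text{if }\|\theta\|_T=0, \tag{3.3}
$$

*and its value is*

$$
J^*=x^\gamma e^{\gamma R_T+\gamma G(g^*)}. \tag{3.4}
$$

*For $\|\theta\|_T=0$ the optimal wealth is $X^*_t=xe^{R_t}$. Otherwise it satisfies*

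$$
dX^*_t=X^*_t\Big(r_t+\frac{g^*|\theta_t|^2}{\|\theta\|_T}\Big)dt+X^*_t\frac{g^*}{\|\theta\|_T}\,\theta_t'\,dW_t,\qquad X_0^*=x.
$$

**Remark 1.** The statement in [2] prints $G$ with a plus sign before the quadratic term. This is a misprint: the proof there uses the minus sign, which (2.3) forces for the control (3.3).

**Theorem 2** ([2, Theorem 4])**.** *Let $\gamma=1$ and $|z_\alpha|\ge2\|\theta\|_T$. Then the conclusions of Theorem 1 hold with $g^*=g(a_{\max})$. In particular, the value is $xe^{R_T+g(a_{\max})\|\theta\|_T}$.*

The following complement is not needed for either theorem.

**Proposition 1.** *Let $0<\gamma\le1$ and $\|\theta\|_T>0$, with no relation assumed between $z_\alpha$ and $\theta$. Define $y^*$ by (3.3) with*

$$
g^*=\min\Big(\frac{\|\theta\|_T}{1-\gamma},\,g(a_{\max})\Big),
$$

*where the first entry is $+\infty$ for $\gamma=1$, and put $m=2\|\theta\|_T-g^*$. Then $y^*$ solves (3.2) if and only if*

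$$
|z_\alpha|\ge m\qquad\text{or}\qquad g^*z_\alpha^2\le2m\,a_{\max}. \tag{3.5}
$$

*In that case it is the only solution, up to $dt\times d\mathbf P$-null sets.*

**Remark 2.** For $\gamma=1$ the first alternative in (3.5) reads $\zeta\ge1-e^{z_\alpha^2/2-|z_\alpha|\|\theta\|_T}$. With strict inequality, this is the sufficient condition found for nonrandom strategies in [6, Theorem 3].

## 4 Proofs

### 4.1 Proof of Theorem 1

Put $k(\rho)=\rho^2/2+\tilde z_\alpha\rho$. Since $\tilde z_\alpha\ge0$, the function $k$ increases on $[0,\infty)$ and its inverse is $g$. Moreover $a_0=k\big(\|\theta\|_T/(1-\gamma)\big)$, so

$$
g^*=\min\Big(\frac{\|\theta\|_T}{1-\gamma},\,g(a_{\max})\Big).
$$

The first entry is the vertex of the concave parabola $G$. Hence $g^*$ maximises $G$ on $[0,g(a_{\max})]$.

*Upper bound.* Let $y$ be feasible and let $\rho=\|y\|_T$, which may be random. The Cauchy–Schwarz inequality $(y,\theta)_T\le\rho\|\theta\|_T$, inserted in (3.1) and in the definition of $F_T$, gives almost surely

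$$
k(\rho)\le K_T(y)\le a_{\max}\qquad\text{and}\qquad F_T(y)\le G(\rho). \tag{4.1}
$$

By the first relation $\rho\le g(a_{\max})$, so by the second $F_T(y)\le G(g^*)$. Now (2.3) and (2.4) yield $J(x,y)\le J^*$.

*Attainment.* We have $y^*=c\theta$ with a constant $c\ge0$ such that $c\|\theta\|_T=g^*$. (If $\|\theta\|_T=0$, both $c$ and $g^*$ are zero.) Thus $y^*$ is nonrandom and $F_T(y^*)=G(g^*)$, so $J(x,y^*)=J^*$ by (2.3) and (2.4). By (3.1),

$$
K_t(y^*)=\tfrac12c^2s^2+c\,s\,(|z_\alpha|-s),\qquad s=\|\theta\|_t. \tag{4.2}
$$

Both terms are nondecreasing in $s$ on $[0,|z_\alpha|/2]$, and $\|\theta\|_t\le\|\theta\|_T\le|z_\alpha|/2$. Therefore

$$
K_t(y^*)\le K_T(y^*)=k(g^*)\le a_{\max},\qquad 0\le t\le T.
$$

So $y^*$ is feasible, hence optimal. The formulas for $X^*$ are (2.1) with $y=y^*$. $\square$

### 4.2 Proof of Theorem 2

Here $G(\rho)=\rho\|\theta\|_T$ is nondecreasing, so $g^*=g(a_{\max})$ again maximises $G$ on $[0,g(a_{\max})]$. The upper bound of Section 4.1 therefore applies unchanged, and so does the attainment step if $\|\theta\|_T>0$. If $\|\theta\|_T=0$, then $J^*=xe^{R_T}$, which the feasible control $y^*=0$ attains. $\square$

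### 4.3 Proof of Proposition 1

Whatever the sign of $\tilde z_\alpha$, the equation $k(\rho)=a_{\max}$ has one negative root and the positive root $g(a_{\max})$. So for $\rho\ge0$ we still have $k(\rho)\le a_{\max}$ exactly when $\rho\le g(a_{\max})$. Also, $g^*$ is the unique maximiser of $G$ on $[0,g(a_{\max})]$. As in Section 4.1, every feasible $y$ satisfies $J(x,y)\le J^*=J(x,y^*)$, with $J^*$ given by (3.4). Thus $y^*$ is a solution if and only if it is feasible.

As $t$ runs over $[0,T]$, the ratio $u=\|\theta\|_t/\|\theta\|_T$ takes every value in $[0,1]$, and (4.2) becomes

$$
K_t(y^*)=g^*\big(|z_\alpha|u-mu^2/2\big).
$$

If $|z_\alpha|\ge m$, the maximum is at $u=1$ and equals $k(g^*)\le a_{\max}$. If $|z_\alpha|<m$, it is at $u=|z_\alpha|/m$ and equals $g^*z_\alpha^2/(2m)$. Hence feasibility is equivalent to (3.5).

Finally, let $y$ be feasible with $J(x,y)=J^*$. Since $F_T(y)\le G(g^*)$ and $\mathcal E_T(\gamma y)>0$, (2.3) and (2.4) force $F_T(y)=G(g^*)$ a.s. By (4.1), this gives $\|y\|_T=g^*$ and then $(y,\theta)_T=g^*\|\theta\|_T$. Consequently

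$$
\|y-y^*\|_T^2=2(g^*)^2-\frac{2g^*}{\|\theta\|_T}(y,\theta)_T=0\quad\text{a.s.}\qquad\square
$$
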